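\documentclass[journal,onecolumn,final]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mb}{\mathbf}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ab}{\bar{\mathbf{A}}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\Rh}{\hat{\mathbf{R}}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}

\begin{document}

\title{On the Breakdown Threshold of Conditional and Unconditional Maximum Likelihood DoA Estimation with Many Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With many snapshots, unconditional maximum likelihood (UML) estimation of directions of arrival (DoA) is at least as accurate as its conditional counterpart (CML). Which method tolerates more noise before producing outliers is much less understood. This paper determines the breakdown signal to noise ratio (SNR) of the global minimizers, with exact constants. The setting is a uniform linear array with $M$ sensors, $N$ snapshots and $K$ equal-power sources, where $K/N$ has a positive limit and the sources are single or in close pairs, many beamwidths apart. Just above the threshold all but a vanishing fraction of the DoAs are located accurately; below it a positive fraction of the estimates are outliers. For uncorrelated sources CML has the lowest threshold, of order $(N^{-1}\log(M/K))^{1/2}$, and exact UML loses an explicit constant factor. The usual closed form of UML, which drops the positivity constraint on the source covariance, needs order $(N^{-1}\log(M/K))^{1/4}$ when $K/N<2/3$. In that range, for isolated equicorrelated sources, it beats CML precisely when the squared correlation exceeds $K/(N-K)$. When $2/3<K/N<2$, $M/K$ is large and the array covariance is bounded, its cost equals $-\infty$ with high probability at a point made of outliers only. A consistency conjecture of Mestre and Vallet therefore fails in this range.
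\end{abstract}

\begin{IEEEkeywords}
Conditional Maximum Likelihood, Unconditional Maximum Likelihood, DoA Estimation, Threshold Effect, Random Matrix Theory.
\end{IEEEkeywords}

\section{Introduction}

Maximum likelihood (ML) is the benchmark for direction of arrival (DoA) estimation when the sources are weak, close or correlated. The conditional method (CML) regards the source waveforms as unknown constants, and the unconditional method (UML) regards them as Gaussian. For small errors the comparison is settled. With a fixed array and many snapshots, UML is efficient and CML in general is not \cite{StoicaNehorai}, while at high signal to noise ratio (SNR) the two agree \cite{Renaux}.

Two different estimators go by the name UML. The \emph{exact} one keeps the source covariance positive semidefinite \cite{Bresler}. The \emph{conventional} one drops this constraint, which gives the familiar log-determinant criterion. The difference is immaterial in large samples, even for coherent sources \cite{SOVM}. Suzuki and Chen \cite{SuzukiChen} pointed out, however, that the conventional criterion can have spurious global minima, and that the constraint removes them.

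As the SNR decreases, every method reaches a threshold where it starts to return outliers. For ML, this effect is usually described by the method of interval errors, which compares the cost at the true DoAs with the cost at a few fixed competitors \cite{Athley}; see also the comparative studies \cite{JAM,AJ}. Random matrix theory gives rigorous large-array results for subspace estimators \cite{VML,ESPRIT}. The closest work on ML is that of Mestre and Vallet \cite{MV}. They let the numbers of sensors $M$, snapshots $N$ and sources $K$ grow together, and proved a central limit theorem for the CML and conventional UML costs at finitely many points. They conjectured that both estimators are consistent in this regime. Their simulations also showed a reversal of the classical ordering: CML resolved better than UML unless the sources were strongly correlated and the sample was fairly large. Finite-dimensional distributions cannot decide either question, because the estimators search over exponentially many configurations.

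This paper studies the global minimizers themselves. We consider a uniform linear array, $K/N\to\kappa>0$, and equal-power sources that are single or in close pairs, with a growing distance between groups. Theorem~\ref{th:main} gives the SNR at which the fraction of outliers changes from positive to vanishing, for CML, for exact UML, and for conventional UML with $\kappa\notin[2/3,2]$. For uncorrelated sources it proves that the classical ordering is reversed. If also $\kappa<2/3$, dropping the positivity constraint costs a factor of order $(K/\log(M/K))^{1/4}$ in SNR. For isolated equicorrelated sources it gives the correlation at which UML overtakes CML. Theorem~\ref{th:collapse} shows that for $2/3<\kappa<2$ the conventional cost is unbounded below, for any bounded array covariance. Both results extend to proportional $K,M,N$ when the groups are far enough apart, so the conjecture of \cite{MV} is false for conventional UML.

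Some ingredients have precedents outside array processing. The factor $\sqrt{2\log(M/K)}$ is familiar from almost full recovery of sparse vectors \cite{Butucea}, and thresholds of this type are known for hidden submatrices \cite{HWX}. The change of a linear spectral statistic when one row is deleted was studied in \cite{CE,DD}. Here such changes must be controlled simultaneously over a continuum of subspaces. The limits $2/3$ and $2$ come from a dimension count, in the spirit of \cite{WaxZiskind}.

Section~\ref{sec:results} defines the estimators and states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems, and Section~\ref{sec:concl} concludes. Three lemmas are proved in the appendices.

\section{DoA ML Methods and Main Asymptotic Results}\label{sec:results}

Electrical angles are measured in beamwidths, that is in units of $2\pi/M$, so that they lie on a circle of length $M$. The unit-norm steering vector is
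\[
\mb a(x)=M^{-1/2}\big[e^{2\pi \mathrm{j}mx/M}\big]_{m=-(M-1)/2,\ldots,(M-1)/2}.
\]
For a set of distinct angles $\theta$, let $\A(\theta)$ be the steering matrix, $\Pj_\theta$ the orthogonal projection onto its range, and $\Pj^\perp_\theta=\Id-\Pj_\theta$. The true DoAs are $\bar\theta$, and $\Ab=\A(\bar\theta)$. We observe $N$ independent snapshots
\[
\mb y(n)=\Ab\mb s(n)+\mb n(n),\qquad \mb s(n)\sim\mathcal{CN}(0,\Pj_s),\quad \mb n(n)\sim\mathcal{CN}(0,\Id_M),
\]
with independent signal and noise. The estimators know $K$, but neither $\Pj_s$ nor the noise power. Write $\Y=[\mb y(1),\ldots,\mb y(N)]$, $\Rh=\Y\Y^H/N$ and $\mb R=\E\Rh$. Let $\alpha_1(\theta)\ge\dots\ge\alpha_K(\theta)$ be the $K$ largest eigenvalues of $\Pj_\theta\Rh\Pj_\theta$. All costs are minimized over
\[
\Theta_K=\{\theta:\ |\theta|=K,\ \lambda_{\min}(\A^H(\theta)\A(\theta))\ge\gamma\},
\]
where $\gamma\in(0,1)$ is fixed. This is the conditioning assumption of \cite{MV}. It allows angles much closer than a beamwidth, and no grid is imposed.

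\subsection{Conditional ML}

The CML estimator minimizes $\hat\eta_C(\theta)=M^{-1}\tr[\Pj_\theta^\perp\Rh]$.

\subsection{Unconditional ML}

Minimizing the negative Gaussian log-likelihood over $\Pj_s\ge0$ and the noise power $s$ gives the exact UML cost \cite{Bresler,SuzukiChen,MV}
\begin{equation}\label{eq:exact}
\hat\eta_E(\theta)=\frac1M\min_{s>0}\Big\{M\log s+\frac{\tr\Rh}{s}-\sum_{i:\,\alpha_i>s}\Big(\frac{\alpha_i}{s}-1-\log\frac{\alpha_i}{s}\Big)\Big\}.
\end{equation}
With $\tilde K=\min(K,N)$, the conventional UML cost, including its extension to $K>N$ in \cite{MV}, is
\begin{equation}\label{eq:conv}
\hat\eta_U(\theta)=\frac{M-\tilde K}{M}\log\hat\sigma^2(\theta)+\frac1M\sum_{i\le\tilde K}\log\alpha_i(\theta),\qquad
\hat\sigma^2(\theta)=\frac{\tr[\Pj^\perp_\theta\Rh]}{M-\tilde K}.
\end{equation}
Up to an additive constant, (\ref{eq:conv}) is (\ref{eq:exact}) with the sum taken over all $i\le\tilde K$. The minimum is then attained at $s=\hat\sigma^2(\theta)$.

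\subsection{Breakdown thresholds}

We make the following assumptions, with $\sinc x=\sin(\pi x)/(\pi x)$.

$\mathbf{(As1)}$ $K\to\infty$, $K/N\to\kappa\in(0,\infty)$ and $\log M=O(\log K)$.

$\mathbf{(As2)}$ The sources form $K/r$ groups of size $r\in\{1,2\}$, whose centers are at least $\Delta$ apart, and $\Delta\to\infty$. If $r=1$, the sources are at the centers and $\mb\Gamma=1$. If $r=2$, they are at offsets $\pm u/2$ for a fixed $u>0$, and $\mb\Gamma$ is the $2\times2$ matrix with unit diagonal and off-diagonal entries $\sinc u$. We require $\gamma<\lambda_{\min}(\mb\Gamma)$.

$\mathbf{(As3)}$ $\Pj_s=\rho[(1-\xi)\Id_K+\xi\mb b\mb b^H]$, where $\xi\in[0,1]$ is fixed. The entries of $\mb b$ have modulus one and are equal within each group.

Thus $\rho$ is the SNR per source, including the array gain, and $\xi$ is the correlation coefficient. By $\mathbf{(As2)}$,
\[
L=\log(M/K)\to\infty .
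\]
An entry of $\theta$ is an \emph{outlier} if it is more than $L$ beamwidths from every true DoA. The number of outliers is $m(\theta)$. We call $\theta$ \emph{$\varepsilon$-accurate} if at least $(1-\varepsilon)K$ true DoAs can be matched to distinct entries of $\theta$ within $\varepsilon$ beamwidths. ``With high probability'' (w.h.p.) means with probability $1-O(K^{-1/2})$.

Let $\nu$ be the Marchenko--Pastur limit of the eigenvalue distribution of $\Z\Z^H$, where $\Z$ is $K\times N$ with independent $\mathcal{CN}(0,1/N)$ entries. Each method is described by two numbers:
\[
\begin{array}{l|c|c}
\text{method}&\mu&v\\ \hline
\text{CML}&1&1\\
\text{exact UML}&\int_{x>1}(x-1)\,d\nu&\int_{x>1}x^{-1}(x-1)^2\,d\nu\\
\text{conventional UML, }\kappa<2/3&0&\kappa/(1-\kappa)\\
\text{conventional UML, }\kappa>2&1-1/\kappa&(\kappa^2-3\kappa+3)/(\kappa^2-\kappa)
\end{array}
\]
We call $\mu=\xi=0$ the \emph{quadratic case}, and every other case \emph{linear}. For $r\times r$ matrices $\mb H$, define
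\[
g(\mb H)=\tr\big[\mb H\big((1-\xi)\mu\Id_r+\xi\mb 1\mb 1^T\big)\big]\quad\text{(linear)},\qquad g(\mb H)=\tfrac12\tr\mb H^2\quad\text{(quadratic)}.
\]
Set $d=g(1)$ if $r=1$. If $r=2$, let $\mb w(x)=[\sinc(x-u/2),\sinc(x+u/2)]^T$ and
\begin{equation}\label{eq:d}
d=\min\Big\{\tfrac12g(\mb\Gamma),\ g(\mb\Gamma)-\max_{x\in\mathbb R}g\big(\mb w(x)\mb w^T(x)\big)\Big\}.
\end{equation}
The two terms are the losses, per estimate set free, from abandoning a pair and from merging it into one source. Distinct exponentials are linearly independent, so $d>0$. Finally, put
\begin{equation}\label{eq:threshold}
p=\sqrt{\frac{2vL}{N}},\qquad \rho^*=\frac pd\quad\text{(linear)},\qquad \rho^*=\sqrt{\frac pd}\quad\text{(quadratic)}.
\end{equation}

\begin{theorem}\label{th:main}
Assume $\mathbf{(As1)}$--$\mathbf{(As3)}$. Consider CML, exact UML, or conventional UML with $\kappa\notin[2/3,2]$, and let $\rho/\rho^*\to t\in[0,\infty)$.
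\begin{enumerate}
\item[(i)] If $t>1$, then for every $\varepsilon>0$, w.h.p.\ every global minimizer over $\Theta_K$ is $\varepsilon$-accurate.
\item[(ii)] If $t<1$, then w.h.p.\ every global minimizer has at least $\varepsilon_0K$ outliers. Here $\varepsilon_0>0$ depends only on the method, $t$ and $\kappa$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof1}.
\end{IEEEproof}

The proof shows that an estimate which is free to fit the noise gains $p$. Breakdown occurs when this exceeds the gain from fitting a source. For isolated sources, the thresholds of CML, exact UML and conventional UML with $\kappa<2/3$ are
\[
\rho_C^*=\sqrt{\frac{2L}N},\qquad
\rho_E^*=\frac{\sqrt{v_E}\ \rho_C^*}{\xi+(1-\xi)\mu_E},\qquad
\rho_U^*=\begin{cases}\dfrac{\rho_C^*}{\xi}\sqrt{\dfrac{\kappa}{1-\kappa}},&\xi>0,\\[3mm] \left(\dfrac{8\kappa L}{(1-\kappa)N}\right)^{1/4},&\xi=0,\end{cases}
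\]
where $\mu_E,v_E$ are the constants of exact UML. Three consequences follow.

First, CML has the lowest threshold for uncorrelated sources. In the linear case $\rho^*/\rho_C^*=\sqrt v/\mu$, for single sources and pairs alike, and this exceeds one by the Cauchy--Schwarz inequality. For exact UML the ratio tends to $3\pi/(4\sqrt2)$, about $2.2$~dB, as $\kappa\to0$. For conventional UML with $\kappa>2$ it equals $\sqrt{1+(\kappa-1)^{-3}}$.

Second, for uncorrelated sources and $\kappa<2/3$, conventional UML loses a factor of order $(K/L)^{1/4}$ against both other methods. It can even be improved by discarding data. Its threshold has order $(L/K)^{1/4}$ with $2K$ snapshots, and order $(L/K)^{1/2}$ if only $K/3$ of them are kept.

Third, correlation restores the advantage of UML. For isolated sources, exact UML beats CML if and only if $\xi>(\sqrt{v_E}-\mu_E)/(1-\mu_E)$, a number in $(0,1)$. Conventional UML with $\kappa<2/3$ does so if and only if
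\[
\lim N/K>1+\xi^{-2}.
\]
This is a many-source counterpart of the observation in \cite{MV} that UML needs both correlation and enough snapshots to win.

\subsection{Collapse of the conventional UML cost}

The restriction on $\kappa$ in Theorem~\ref{th:main} cannot be removed.

\begin{theorem}\label{th:collapse}
Assume $\mathbf{(As1)}$ with $2/3<\kappa<2$, and let $M/K\to\infty$. Let the true DoAs and $\Pj_s$ be arbitrary, subject to $\|\mb R\|=O(1)$. Then w.h.p.\ there is $\theta\in\Theta_K$ with $m(\theta)=K$ and $\hat\eta_U(\theta)=-\infty$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof2}.
\end{IEEEproof}

This covers uncorrelated sources satisfying $\mathbf{(As2)}$ at any fixed SNR, however large. Both theorems also apply when the three dimensions are proportional.

\begin{corollary}\label{cor:prop}
Fix $\kappa,\xi,r,u,\gamma,\varepsilon$ and $t\ne1$, and let $\rho=t\rho^*$. There is a constant $\Delta_0$ with the following property. If $M/N$ has a finite limit and $\Delta\to\infty$ is replaced by $\Delta\ge\Delta_0$, the conclusions of Theorem~\ref{th:main} hold with probability tending to one. Likewise, the conclusion of Theorem~\ref{th:collapse} holds with probability tending to one if $M/K$ has a finite limit that is large enough in terms of $\kappa$, $\gamma$ and the bound on $\|\mb R\|$.
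\end{corollary}
\begin{IEEEproof}
Otherwise, for every $j$ there would be an instance with $\Delta\ge j$ (respectively $M/K\ge j$), $K\ge j$, $|K/N-\kappa|\le1/j$, $M\le K^2$ and failure probability above $K^{-1/4}$. This sequence contradicts the corresponding theorem.
\end{IEEEproof}

Hence, within the regime of \cite{MV}, the conventional UML cost converges pointwise but need not converge uniformly. Its global minimizers can include a point that misses every source.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof1}

The positive constants $C,c$ depend only on the fixed parameters and may change between lines. A random term is $o(a_K)$ if, for each $\eta>0$, w.h.p.\ its modulus is at most $\eta a_K$. The relevant scale is $Kp\asymp\sqrt{KL}$, and by $\mathbf{(As1)}$ all powers of $\log M$ are negligible at this scale. We use Gaussian concentration, Bernstein's inequality and the standard bounds on extreme singular values \cite{Vershynin,BS}. We also use the Maurey--Pisier inequality \cite{Pisier}: for a $C^1$ function $\Psi$ of a standard Gaussian vector and $h\ge2$,
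\begin{equation}\label{eq:pisier}
\|\Psi-\E\Psi\|_{L^h}\le C\sqrt h\,\big\||\nabla\Psi|\big\|_{L^h},
\end{equation}
with an absolute constant. By Markov's inequality, a variable exceeds $e$ times its $L^h$ norm with probability at most $e^{-h}$.

\subsection{A common form for the three costs}

For $0<\omega<\infty$, let $f_\omega$ be the function with
\[
f_\omega'(x)=1-\frac1{\max(x,\omega)},\qquad f_\omega(x)=x-1-\log x\quad(x\ge\omega),
\]
and let $f_\infty(x)=x$. We take $f=f_\omega$ with $\omega=\infty$ for CML, $\omega=1$ for exact UML and $\omega=(1-\sqrt\kappa)^2/4$ for conventional UML. In all cases,
\[
\mu=\int xf'(x)\,d\nu,\qquad v=\int xf'(x)^2\,d\nu .
\]
For the last two rows of the table, note that $\omega$ lies below the positive part of the support of $\nu$, and that $\int_{x>0}x^{-1}d\nu$ equals $1/(1-\kappa)$ if $\kappa<1$ and $1/(\kappa^2-\kappa)$ if $\kappa>1$.

For a matrix $\Z$ with $N$ columns, define
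\[
F(\Z)=\tr f(\Z^H\Z),\qquad S(\theta,s)=F\big(\Pj_\theta\Y/\sqrt{sN}\big).
\]
The gradient of $F$ is $2\Z f'(\Z^H\Z)$, and it is Lipschitz in Frobenius norm. Indeed, it is a block of the matrix obtained by applying the odd Lipschitz function $2xf'(x^2)$ to the Hermitian dilation of $\Z$.

We represent the data as
\[
\Y=\Y_0+\sqrt{\rho\xi}\,\Ab\mb b\,\mb g^H,\qquad \Y_0=\mb R_0^{1/2}\X,\qquad \mb R_0=\Id+\rho(1-\xi)\Ab\Ab^H,
\]
where $\X$ and $\mb g$ have independent $\mathcal{CN}(0,1)$ entries. The signal will enter through $\mb H_\theta=\Ab^H\Pj_\theta\Ab$. Put $\tau=\min(L/2,\Delta^{1/4})$. Let $\Ab_q$ contain the steering vectors of group $q$, and let $\theta_{[q]}$ contain the entries of $\theta$ within $\tau$ of its center.

\begin{lemma}\label{lem:local}
The Gram matrix of the steering vectors at any points within $\tau$ of the centers, with $O(\tau)$ points per center, is block diagonal by groups up to $o(1)$ in spectral norm. In particular, $\bar\theta\in\Theta_K$ for large $K$. Moreover, uniformly over all $\theta$ with $\lambda_{\min}(\A^H(\theta)\A(\theta))\ge\gamma$,
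\[
\big\|\mb H_\theta-\operatorname{diag}_q(\mb H_q)\big\|\to0,\qquad \mb H_q=\Ab_q^H\Pj_{\theta_{[q]}}\Ab_q .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:local}.
\end{IEEEproof}

\begin{lemma}\label{lem:small}
W.h.p., $\|\Y\|+\|\Y_0\|\le M\sqrt N$, and $\|\Pj_\theta\Y_0\|^2\le CN\log M$ for all $\theta\in\Theta_K$. If $\kappa\notin[2/3,2]$ and $\omega=(1-\sqrt\kappa)^2/4$, then w.h.p., for all $\theta\in\Theta_K$, we also have $\alpha_{\tilde K}(\theta)\ge M^{-C}$, and at most $C\log M$ of $\alpha_1(\theta),\ldots,\alpha_{\tilde K}(\theta)$ are below $2\omega$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:small}.
\end{IEEEproof}

Let $\hat\theta$ be a global minimizer and $\hat s$ its optimal noise power, with $\hat s=1$ for CML. For CML and exact UML, $\hat\theta$ maximizes $S(\cdot,\hat s)$. For conventional UML, it maximizes the sum of $x-1-\log x$ over $x=\alpha_i/\hat s$, $i\le\tilde K$. We show below that $|\hat s-1|\le L^{-2}$. Lemma~\ref{lem:small} then allows us to replace this function by $f$, so that in all three cases
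\begin{equation}\label{eq:opt}
S(\hat\theta,\hat s)\ge\sup_{\theta\in\Theta_K}S(\theta,\hat s)-O(\log^2M).
\end{equation}

\subsection{Separating the signal from the noise}

Since $\|\mb a(x)-\mb a(x')\|\le\pi|x-x'|$, the entries of any $\theta\in\Theta_K$ are at least $\sqrt{2\gamma}/\pi$ apart. For any projection $\Pj$ of rank $K$,
\begin{equation}\label{eq:proj}
\|\Pj-\Pj_\theta\|_F^2=2\|\Pj^\perp\Pj_\theta\|_F^2\le2\gamma^{-1}\|\Pj^\perp\A(\theta)\|_F^2 .
\end{equation}
For $j\ge0$, let $\theta^j$ be $\theta$ rounded to multiples of $2^{-j}/\lceil L^2\rceil$. Its entries are distinct, it takes at most $e^{CK(L+j)}$ values, and (\ref{eq:proj}) gives $\|\Pj_{\theta^j}-\Pj_\theta\|_F\le C\sqrt K\,2^{-j}L^{-2}$. Define
\[
\bar S(\theta,s)=\E F\big(\Pj_\theta\Y_0/\sqrt{sN}\big),\qquad W(\Pj)=F(\Pj\X/\sqrt N)-\E F(\Pj\X/\sqrt N).
\]

\begin{proposition}\label{prop:split}
Let $\rho=O((L/N)^{1/4})$, and $\rho=O((L/N)^{1/2})$ if $\xi>0$. For any fixed $\omega$, uniformly over $\theta\in\Theta_K$ and $|s-1|\le L^{-2}$,
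\[
S(\theta,s)=\bar S(\theta,s)+\rho\xi\,\mb b^H\mb H_\theta\mb b+W(\Pj_\theta)+o(\sqrt{KL}).
\]
Moreover, let $\mathcal P$ be a deterministic family of $e^{O(KL)}$ projections of rank $K$. Then $W(\Pj)=W(\Pj_\theta)+o(\sqrt{KL})$, uniformly over $\Pj\in\mathcal P$ and $\theta\in\Theta_K$ with $\|\Pj-\Pj_\theta\|_F\le C\sqrt KL^{-2}$.
\end{proposition}
\begin{IEEEproof}
Let $\mb B,\mb B'$ be $M\times M$ matrices of bounded norm and rank at most $K$. Put $\Psi(\X)=F(\mb B\X/\sqrt N)-F(\mb B'\X/\sqrt N)$. Since $f'$ is bounded and $\nabla F$ is Lipschitz,
\[
|\nabla\Psi|\le C\|\mb B-\mb B'\|_F\,\|\mb\Pi\X\|/N,
\]
where $\mb\Pi$ projects onto the sum of the two row spaces. The $L^h$ norm of $\|\mb\Pi\X\|$ is $O(\sqrt N+\sqrt h)$. By (\ref{eq:pisier}), with probability at least $1-e^{-h}$,
\begin{equation}\label{eq:incr}
|\Psi-\E\Psi|\le C\|\mb B-\mb B'\|_F\big(\sqrt{h/N}+h/N\big).
\end{equation}

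Round $s$ to $s_j$ in the same way as $\theta$. Set $\mb B_{-1}=\Pj_{\theta^0}$ and $\mb B_j=s_j^{-1/2}\Pj_{\theta^j}\mb R_0^{1/2}$ for $j\ge0$. Since $\|\mb R_0-\Id\|=O(\rho)=o(L^{-2})$, we have $\|\mb B_j-\mb B_{j-1}\|_F\le C\sqrt K2^{-j}L^{-2}$. Apply (\ref{eq:incr}) to all such pairs with $h=CK(L+j)$, and sum over $j$. This gives, uniformly,
\[
F\big(\Pj_\theta\Y_0/\sqrt{sN}\big)-\bar S(\theta,s)=W(\Pj_{\theta^0})+O(\sqrt K/L).
\]
The same argument with $\mb R_0=\Id$ and $s=1$ replaces $\theta^0$ by $\theta$ on the right. Applying (\ref{eq:incr}) to all pairs $(\Pj,\Pj_{\theta^0})$ proves the last assertion.

It remains to add the rank-one term when $\xi>0$. The function $x-f(x)$ is nondecreasing and grows at most logarithmically. By interlacing of singular values, its contribution to $F$ changes by $O(\log M)$. The contribution of $x$ changes by
\[
\frac{\rho\xi\|\mb g\|^2}{sN}\,\mb b^H\mb H_\theta\mb b+\frac{2\sqrt{\rho\xi}}{sN}\re\big(\mb b^H\Ab^H\Pj_\theta\Y_0\mb g\big).
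\]
Here $\|\mb g\|^2/(sN)=1+o(1)$ and $K\rho=O(\sqrt{KL})$. By Lemma~\ref{lem:small}, the second term is $O(\sqrt{K\rho\log M})=o(\sqrt{KL})$.
\end{IEEEproof}

We next compute $\bar S$. Let $\mb U$ be an orthonormal basis of the range of $\Pj_\theta$, and let $\mb E=\rho(1-\xi)\mb U^H\Ab\Ab^H\mb U$. This matrix has the same eigenvalues as $\rho(1-\xi)\mb H_\theta$, and $\bar S=\E F((\Id+\mb E)^{1/2}\Z/\sqrt s)$ with $\Z$ as in the definition of $\nu$. Expand $F$ to first order around $\Z/\sqrt s$. The remainder has mean $O(K\rho^2)$. By unitary invariance, $\E[s^{-1}\Z\Z^Hf'(\Z\Z^H/s)]=(\mu+o(1))\Id$. Hence
\begin{equation}\label{eq:mean1}
\bar S(\theta,s)=S_0(s)+\rho(1-\xi)\mu\tr\mb H_\theta+o(K\rho),
\end{equation}
where $S_0(s)$ denotes a term independent of $\theta$.

The quadratic case needs one more order. There $K<N$, and the $K$ positive eigenvalues exceed $\omega$ except with probability $e^{-cN}$. By the Cauchy--Schwarz inequality and the tail bound (\ref{eq:smallball}) of Appendix~\ref{app:small}, replacing $f$ by $x-1-\log x$ on them changes the mean by $o(1)$. The determinant then factors, so
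\begin{align}
\bar S(\theta,s)&=S_0(s)+s^{-1}\tr\mb E-\log\det(\Id+\mb E)+o(1)\nonumber\\
&=S_0(s)+\tfrac12\rho^2\tr\mb H_\theta^2+O(K\rho^3+K\rho|s-1|)+o(1).\label{eq:mean2}
\end{align}

\subsection{The gain produced by outliers}

The next result identifies $p$ as the gain per outlier.

\begin{proposition}\label{prop:price}
\emph{(a)} Uniformly over $\Theta_K$, $|W(\Pj_\theta)|\le p\,m(\theta)+o(\sqrt{KL})$.

\emph{(b)} For every $\eta>0$ there is $\varepsilon_1\in(0,1/4)$, depending only on $\eta$, $\omega$ and $\kappa$, with the following property. Let $m_0/K\to\varepsilon_1$, and let $\phi$ be a deterministic set of $K-m_0$ angles with $\liminf\lambda_{\min}(\A^H(\phi)\A(\phi))>\gamma$. Then w.h.p.\ there is $\theta'\in\Theta_K$ containing $\phi$ with $W(\Pj_{\theta'})\ge(1-\eta)p\,m_0$.
\end{proposition}

Gaussian concentration alone does not give the constant $p$. We use a martingale expansion for functions whose rank-one increments are explicit.

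\begin{lemma}\label{lem:mart}
Let $\tilde f(x)=\beta_0x+\sum_{j}\beta_j\log(x+a_j)$ be a fixed finite real combination with $a_j>0$. Define $\tilde F$ and $\tilde v$ from $\tilde f$ as $F$ and $v$ are defined from $f$. Let $\Z$ have rows $\mb z_1^H,\ldots,\mb z_K^H$, with independent $\mb z_k\sim\mathcal{CN}(0,\Id_N/N)$. There are Hermitian matrices $\mb G_k$, functions of $\mb z_1,\ldots,\mb z_{k-1}$ with $\|\mb G_k\|\le C$, such that $\zeta_k=\mb z_k^H\mb G_k\mb z_k-N^{-1}\tr\mb G_k$ satisfy
\begin{equation}\label{eq:rem}
\Prob\Big[\Big|\tilde F(\Z)-\E\tilde F(\Z)-\sum_k\zeta_k\Big|>C(1+h/N)\Big]\le e^{-h}\qquad(h>0).
\end{equation}
For each $\epsilon>0$ and large $K$, except with probability $e^{-c(\epsilon)N^2}$, for all $k$,
\begin{equation}\label{eq:G}
\sqrt{\tilde v}-\epsilon-C\sqrt{(K-k)/N}\le\|\mb G_k\|_F/\sqrt N\le\sqrt{\tilde v}+\epsilon .
\end{equation}
The constants may depend on $\tilde f$ and $\kappa$.
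\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mart}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:price}]
Fix $\epsilon>0$. The closed span of $1$ and the functions $1/(x+a)$, $a>0$, is an algebra that separates the points of $[0,\infty]$. By the Stone--Weierstrass theorem we can choose $\tilde f$ with $\sup_{x\ge0}|f'-\tilde f'|\le\epsilon$. Then $|\sqrt{\tilde v}-\sqrt v|\le\epsilon$. Diagonalizing $\mb G_k$ gives, for $|\lambda|\le cN$,
\begin{equation}\label{eq:mgf}
\log\E[e^{\lambda\zeta_k}\mid\mb z_1,\ldots,\mb z_{k-1}]=\frac{\lambda^2\|\mb G_k\|_F^2}{2N^2}+O\Big(\frac{|\lambda|^3}{N^2}\Big).
\end{equation}

\emph{Part (a).} By Proposition~\ref{prop:split}, it suffices to bound $W(\Pj_{\theta^0})$. Let $m=m(\theta)$. List the $K-m$ rounded non-outliers first and the $m$ rounded outliers last, each in increasing order. Apply Gram--Schmidt to their steering vectors to obtain $\mb U$, and put $\Z=\mb U^H\X/\sqrt N$. Then $W(\Pj_{\theta^0})=F(\Z)-\E F(\Z)$.

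The non-outliers are chosen among $O(KL^3)$ grid points, and the outliers among $O(ML^2)$. With $h_0=CK\log L$, there are therefore at most $e^{h_0}$ choices for the first part and $e^{mL+h_0}$ for the whole list. By the union bound, w.h.p.\ (\ref{eq:G}) holds for every list and the remainder in (\ref{eq:rem}) is $O(L)$.

Put $\sigma=\sqrt v+3\epsilon$, and let $0<\lambda=o(N)$. By (\ref{eq:mgf}) and the exponential supermartingale inequality, the probability that (\ref{eq:G}) holds on a given set of $n$ indices while the sum of $\zeta_k$ over that set exceeds
\[
\frac{\lambda n\sigma^2}{2N}+\frac h\lambda
\]
in modulus is at most $2e^{-h}$. The sum over $k\le K-m$ depends only on the first part of the list. Taking $h=2h_0$ and $\lambda=\sqrt{N\log L}$ bounds it uniformly by $O(\sqrt{K\log L})$. For the other $m$ indices, take $h=mL+2h_0$ and $\lambda=\sqrt{2LN}/\sigma$. Together these give
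\[
|\tilde F(\Z)-\E\tilde F(\Z)|\le\sigma m\sqrt{2L/N}+o(\sqrt{KL}).
\]

Now let $V=F(\Z)-\tilde F(\Z)$, and let $V_0$ be its conditional mean given the first $K-m$ rows. The gradient of $V$ with respect to any set of rows has norm at most $2\epsilon$ times the Frobenius norm of those rows. By Jensen's inequality and (\ref{eq:pisier}), applied conditionally for the second bound,
\[
\|V_0-\E V\|_{L^h}\le C_0\epsilon\Big(\sqrt{\frac{hK}N}+\frac hN\Big),\qquad
\|V-V_0\|_{L^h}\le C_0\epsilon\Big(\sqrt{\frac{hm}N}+\frac hN\Big),
\]
where $C_0$ is an absolute constant. The same two choices of $h$ give, uniformly,
\begin{equation}\label{eq:approx}
|V-\E V|\le eC_0\epsilon\,m\sqrt{L/N}+o(\sqrt{KL}).
\end{equation}
Since $\epsilon$ is arbitrary, (a) follows.

\emph{Part (b).} Let $T=\lceil L^4\rceil$. Let $\mathcal C$ consist of the multiples of $T$ in $[0,M-T]$ at distance at least $T$ from $\phi$. Then $|\mathcal C|\ge M/(2T)$, and the steering vectors of $\mathcal C$ are orthonormal. Let $\mb\Pi$ project onto their span. Inequality (\ref{eq:cross}) of Appendix~\ref{app:local} gives $\|\mb\Pi\A(\phi)\|=O(L^{-2})$.

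Take $m_0$ disjoint blocks of $\mathcal C$ of equal size $n_0=\lfloor|\mathcal C|/m_0\rfloor=e^{(1+o(1))L}$. Adding one point from each block to $\phi$ always gives some $\theta'\in\Theta_K$. To such a choice associate the matrix $\mb U$ formed by a fixed orthonormal basis of the range of $(\Id-\mb\Pi)\A(\phi)$, followed by the chosen steering vectors. By (\ref{eq:proj}) and Proposition~\ref{prop:split}, $W(\Pj_{\theta'})=W(\mb U\mb U^H)+o(\sqrt{KL})$ for all choices. The estimates of part (a), with $m=m_0$, also hold for all choices. It thus remains to make $\sum_{k>K-m_0}\zeta_k$ large.

We reveal the vectors $\X^H\mb a(x)$ one block at a time, and choose in each block the point that maximizes $\zeta_k$. Given the past, the $n_0$ values are independent and identically distributed. Put $\sigma_-=\sqrt v-2\epsilon-C\sqrt{m_0/N}$, which is positive for the choices made below, and suppose $\|\mb G_k\|_F\ge\sigma_-\sqrt N$. Since $L\to\infty$ and $L=o(N)$, (\ref{eq:mgf}) and the G\"artner--Ellis lower bound \cite{DZ} show that, for fixed $\delta\in(0,1)$ and large $K$, each value exceeds $(1-\delta)\sigma_-\sqrt{2L/N}$ with probability at least $e^{-(1-\delta)L}$. The maximum therefore exceeds this level with probability $1-o(1)$. Its negative part has mean $O(N^{-1/2})$. Hence its conditional mean is at least $(1-o(1))\sigma_-\sqrt{2L/N}$.

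By (\ref{eq:mgf}), the conditional second moment of the maximum is always $O(L/N)$. The sum of the maxima minus their conditional means thus has variance $O(L)$, and w.h.p.\ it is at most $K^{1/4}\sqrt L$ in modulus. Using (\ref{eq:G}) and (\ref{eq:approx}), we obtain
\[
W(\Pj_{\theta'})\ge\big(\sqrt v-(2+eC_0)\epsilon-C\sqrt{m_0/N}\big)\,m_0\sqrt{2L/N}-o(\sqrt{KL}).
\]
Choose first $\epsilon$, which fixes $\tilde f$ and $C$, and then $\varepsilon_1$.
\end{IEEEproof}

\subsection{End of the proof}

We first locate $\hat s$. By Chebyshev's inequality, $\tr\Rh=M+O(K\rho+\sqrt M)$ w.h.p. Propositions~\ref{prop:split} and~\ref{prop:price}(a) with $\omega=\infty$ give $\tr[\Pj_\theta\Rh]=K+O(K\rho+\sqrt{KL})$ uniformly. For exact UML, stationarity in (\ref{eq:exact}) reads $M\hat s=\tr\Rh-\sum_i(\alpha_i-\hat s)_+$. For conventional UML, $\hat s=\hat\sigma^2(\hat\theta)$. In both cases $|\hat s-1|=O(K/M+M^{-1/2})=o(L^{-2})$, as claimed before (\ref{eq:opt}). In the quadratic case $\tilde K=K$, and more precisely
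\[
|\hat s-1|=O\big((K\rho+\sqrt{KL}+\sqrt M)/M\big)=o\big((L/N)^{1/4}\big).
\]
So the error in (\ref{eq:mean2}) at $s=\hat s$ is $o(\sqrt{KL})$. In the linear case the same is true of (\ref{eq:mean1}).

Define $\Lambda(\theta)=\rho\tr[\mb H_\theta((1-\xi)\mu\Id+\xi\mb b\mb b^H)]$ and $t'=t$ in the linear case. Define $\Lambda(\theta)=\frac12\rho^2\tr\mb H^2_\theta$ and $t'=t^2$ in the quadratic case. The loss $\ell(\theta)=\Lambda(\bar\theta)-\Lambda(\theta)$ is nonnegative, and it does not increase when angles are added to $\theta$. By (\ref{eq:opt}) and Proposition~\ref{prop:split},
\begin{equation}\label{eq:master}
W(\Pj_{\hat\theta})-\ell(\hat\theta)\ge\sup_{\theta\in\Theta_K}\{W(\Pj_\theta)-\ell(\theta)\}-o(Kp).
\end{equation}
By Lemma~\ref{lem:local} and (\ref{eq:threshold}),
\begin{equation}\label{eq:loss}
\ell(\theta)=\frac{t'p}{d}\sum_q\big(g(\mb\Gamma)-g(\mb H_q)\big)+o(Kp).
\end{equation}
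Within a group, inner products of steering vectors converge uniformly to the $\sinc$ kernel. Also $\mb H_q\le\Ab_q^H\Ab_q$. The definition of $d$ therefore gives
\begin{equation}\label{eq:group}
g(\mb\Gamma)-g(\mb H_q)\ge d\,(r-|\theta_{[q]}|)_+-o(1).
\end{equation}
No entry of $\theta_{[q]}$ is an outlier, so $m(\theta)\le\sum_q(r-|\theta_{[q]}|)$. Consequently $\ell(\theta)\ge t'p\,m(\theta)-o(Kp)$ on $\Theta_K$.

\emph{Case $t>1$.} Take $\theta=\bar\theta$ in (\ref{eq:master}). Since $m(\bar\theta)=0$, Proposition~\ref{prop:price}(a) gives
\[
\ell(\hat\theta)\le p\,m(\hat\theta)+o(Kp)\le\ell(\hat\theta)/t'+o(Kp).
\]
Thus $\ell(\hat\theta)=o(Kp)$. By (\ref{eq:loss}), (\ref{eq:group}) and $\sum_q|\hat\theta_{[q]}|\le K$, all but $o(K)$ groups contain exactly $r$ estimates and satisfy $g(\mb\Gamma)-g(\mb H_q)=o(1)$.

For such a group, $\Ab_q\mb 1$ is within $o(1)$ of the range of $\A(\hat\theta_{[q]})$. This is immediate in the linear case. In the quadratic case it follows from $\tr\mb B^2-\tr\mb H^2\ge\lambda_{\min}(\mb B)\tr(\mb B-\mb H)$ for $0\le\mb H\le\mb B$. The coefficients of the approximation are bounded, because $\gamma>0$. Along any subsequence, we may assume that each offset of $\hat\theta_{[q]}$ from the center converges or diverges. The steering vectors at diverging offsets become orthogonal to the others and to $\Ab_q$. In the limit, the sum of the $r$ true exponentials in $L^2(-\frac12,\frac12)$ is a combination of at most $r$ exponentials at the finite limiting offsets. By linear independence these are the true offsets. This proves (i).

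\emph{Case $t<1$.} Apply Proposition~\ref{prop:price}(b) with $\eta=(1-t)/2$ and even $m_0$. Obtain $\phi$ from $\bar\theta$ by deleting or merging groups, whichever attains $d$, until $m_0$ angles have been set free. By Lemma~\ref{lem:local}, $\phi$ meets the conditioning requirement and $\ell(\phi)=t'p\,m_0+o(Kp)$. Since $\ell(\theta')\le\ell(\phi)$ and $t'\le t$, (\ref{eq:master}) gives
\[
p\,m(\hat\theta)\ge W(\Pj_{\theta'})-\ell(\theta')-o(Kp)\ge\tfrac12(1-t)\,p\,m_0-o(Kp).
\]
This proves (ii) with $\varepsilon_0=(1-t)\varepsilon_1/4$.

\section{Proof of Theorem~\ref{th:collapse}}\label{sec:proof2}

It suffices to find $\theta\in\Theta_K$, made of outliers, for which $\A^H(\theta)\Y$ has rank less than $\tilde K$. A rank drop imposes $2(|N-K|+1)$ real conditions, and for $2/3<\kappa<2$ the $K$ angles outnumber them. To turn this count into a proof, we construct an approximate solution and then correct it.

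Let $T=\lceil L^4\rceil$. Let $\mathcal C$ consist of the multiples of $T$ in $[0,M-T]$ at distance at least $T$ from the true DoAs, so that $|\mathcal C|\ge M/(2T)$. If $K$ points of $\mathcal C$ are each moved by at most one, the result consists of outliers, and it lies in $\Theta_K$ by (\ref{eq:MV}).

Write $\mb a(x+\delta)=e^{\delta\mb D}\mb a(x)$, where $\mb D$ is diagonal and $\|\mb D\|\le\pi$. We need two estimates. First, the norm bound for Gaussian matrices and a union bound show that w.h.p.
\begin{equation}\label{eq:deriv}
\|\Y^H\mb D^j\A(\phi)\|\le C4^j\sqrt{NL}\qquad\text{for all }j\ge0\text{ and }\phi\subset\mathcal C,\ |\phi|\le K.
\end{equation}
For one deterministic $\phi$ and $j\le1$, the bound $C\sqrt N$ fails with probability at most $e^{-N}$. Second, apply (\ref{eq:MV}) to the initial segments of the array and sum by parts. This gives
\begin{equation}\label{eq:gram}
[\A(\mathcal C),\mb D\A(\mathcal C)]^H[\A(\mathcal C),\mb D\A(\mathcal C)]=\operatorname{diag}\big(\Id,\tfrac{\pi^2}3\Id\big)+o(1)
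\end{equation}
in spectral norm.

The correction uses Graves' theorem \cite{Graves} in the following form. Let $\Phi$ be a $C^1$ map from a finite-dimensional real normed space to a Euclidean space, and let $\mb J=\Phi'(0)$. Suppose that
\begin{equation}\label{eq:onto}
\sup_{\|z\|\le1}\re\,\mb u^H\mb Jz\ge\eta_0\qquad\text{for every unit vector }\mb u .
\end{equation}
If $\|\Phi'-\mb J\|\le\eta_0/2$ on the ball of radius $2\|\Phi(0)\|/\eta_0$, then $\Phi$ has a zero in that ball. Indeed, (\ref{eq:onto}) says that each residual $\mb e$ has a preimage under $\mb J$ of norm at most $\|\mb e\|/\eta_0$, and subtracting this preimage halves the residual.

In both cases below, we will have $\|\Phi(0)\|\le1/L$. The power series of $e^{\delta\mb D}$ and (\ref{eq:deriv}) give $\|\Phi'-\mb J\|\le Cx\sqrt L$ on the ball of radius $x\le1$. So it is enough to construct $\Phi$ and to prove (\ref{eq:onto}) with a constant $\eta_0>0$. The angular shifts carry the maximum norm, which makes (\ref{eq:onto}) a representation property of Kashin type \cite{LV}.

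\subsection{The case $K\le N$}

Fix $\eta>0$ with $3(1-\eta)\kappa>2$, and let $K_1=\lceil(1-\eta)K\rceil$. Fix points $\phi_1,\ldots,\phi_{K_1}$ of $\mathcal C$. From the rest of $\mathcal C$, take $K-K_1$ disjoint blocks of size $n_0=e^{(1+o(1))L}$. Put $\mb z(x)=\Y^H\mb a(x)/\sqrt N$. W.h.p., the vectors $\mb z(x)$, $x\in\mathcal C$, and the initial residual $\mb e=K^{-1/2}\sum_i\mb z(\phi_i)$ have norm at most $C$.

We run matching pursuit \cite{MZ}. In each block in turn, choose $x$ maximizing $|\mb z^H(x)\mb e|$, and subtract from $\mb e$ its projection on $\mb z(x)$. Condition on the source signals and on the noise in the directions already inspected. The variables $\mb z^H(x)\mb e/\|\mb e\|$ in the new block are then independent Gaussians of variance $1/N$, with some means. A shift cannot increase the Gaussian measure of a centered disk. Hence they all have squared modulus below $L/(2N)$ with probability at most $(1-e^{-L/2})^{n_0}=o(1)$. So w.h.p.\ at least half of the steps multiply $\|\mb e\|^2$ by at most $1-cL/N$. The final residual satisfies $\|\mb e\|\le Ce^{-cL}\le1/L$.

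On $(\beta,\delta)\in\mathbb C^{K_1}\times\mathbb R^{K_1}$ with the maximum norm, define
\[
\Phi(\beta,\delta)=\mb e+K^{-1/2}\sum_{i\le K_1}\big[(1+\beta_i)\mb z(\phi_i+\delta_i)-\mb z(\phi_i)\big].
\]
A small zero of $\Phi$ is a nontrivial linear dependence among $K$ vectors $\mb z(x)$, which is the required rank drop. The left side of (\ref{eq:onto}) is
\[
K^{-1/2}\sum_{i\le K_1}\big(|\mb u^H\mb z(\phi_i)|+|\re\,\mb u^H\mb z'(\phi_i)|\big),
\]
and w.h.p.\ it is $C$-Lipschitz in $\mb u$. For fixed $\mb u$, it involves $3K_1$ real Gaussian variables. Their covariance is at least $c\Id/N$, by (\ref{eq:gram}) and $\mb R\ge\Id$. Bounding the density and using the volume of the $\ell^1$ ball, the expression is at most $C\eta_0$ with probability at most $(C'\eta_0)^{3K_1}$. The unit sphere of $\mathbb C^N$ has an $\eta_0$-net of size $(3/\eta_0)^{2N}$. Since $\lim3K_1/N>2$, a small constant $\eta_0$ gives (\ref{eq:onto}) w.h.p.

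\subsection{The case $K>N$}

Write $\Y=[\mb y(1),\Y_2]$ and $\chi(x)=\mb a^H(x)\mb y(1)$. By (\ref{eq:gram}), the pairs $(\chi(x),\chi'(x))$, $x\in\mathcal C$, form a circular Gaussian vector with covariance between $c\Id$ and $C\Id$. Represent it as a $\mathcal{CN}(0,c\Id)$ vector plus an independent remainder. W.h.p., at least half of the pairs in the remainder are bounded by a constant. Conditionally on the remainder, each of these points independently satisfies
\[
|\chi(x)|\le1/L,\qquad1\le|\chi'(x)|\le2
\]
with probability at least $c/L^2$. Since $|\mathcal C|/(KL^2)\to\infty$, w.h.p.\ we can select a set $\phi$ of $K$ such points using only $\mb y(1)$. The matrix $\Y_2$ is independent of this selection.

On $(\delta,\mb w)\in\mathbb R^K\times\mathbb C^{N-1}$ with the norm $\max(\|\delta\|_\infty,\|\mb w\|)$, define
\[
\Phi(\delta,\mb w)=K^{-1/2}\A^H(\phi+\delta)\big(\mb y(1)+\Y_2\mb w\big).
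\]
Then $\|\Phi(0)\|\le1/L$, and a zero of $\Phi$ gives a null vector of $\A^H(\phi+\delta)\Y$. The left side of (\ref{eq:onto}) is
\[
K^{-1/2}\sum_i|\re\,\bar u_i\chi'(\phi_i)|+K^{-1/2}\|\Y_2^H\A(\phi)\mb u\| .
\]
Consider the unit vectors for which the first term is at most $\eta_0$. After rotating each coordinate, their real parts lie in the $\ell^1$ ball of radius $\eta_0\sqrt K$. By comparison of volumes, this ball is covered by $C^K$ Euclidean balls of radius $\eta_0$. Their imaginary parts lie in the unit ball of $\mathbb R^K$. These vectors therefore have an $\eta_0$-net of $(C/\eta_0)^K$ unit vectors.

The second term is w.h.p.\ $C$-Lipschitz in $\mb u$. For fixed $\mb u$, the vector $\Y_2^H\A(\phi)\mb u$ has $N-1$ independent complex Gaussian entries of variance at least one. So the second term is at most $C\eta_0$ with probability at most $(C'\eta_0)^{2(N-1)}$. Since $\kappa<2$, a small constant $\eta_0$ again gives (\ref{eq:onto}) w.h.p. This completes the proof.

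\section{Conclusions}\label{sec:concl}

For many equal-power sources in well-separated groups of one or two, the breakdown SNR of each ML method is determined by two Marchenko--Pastur integrals and a noise-free fitting problem for one group. CML tolerates the most noise when the sources are uncorrelated, and exact UML overtakes it for isolated sources above an explicit correlation. The positivity constraint, which is irrelevant for small errors, is essential here. Without it, UML loses a power of $K$ in SNR for uncorrelated sources when $K/N<2/3$, and its cost is unbounded below when $2/3<K/N<2$.

Theorem~\ref{th:main} concerns the fraction of outliers. It does not determine the SNR at which the last outlier disappears. That question remains open, as do the sharp constants for densely packed sources and the behavior of conventional UML at $\kappa=2/3$ and $\kappa=2$. The results are asymptotic, and their accuracy for small arrays has not been assessed.

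\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

We use the weighted large sieve inequality of Montgomery and Vaughan \cite{MoVa}. Let $x_i$ be distinct angles, and let $\delta_i$ be the distance from $x_i$ to the nearest other one. For any set $I$ of consecutive sensors,
\begin{equation}\label{eq:MV}
\bigg|\sum_{m\in I}\Big|\sum_ic_i[\mb a(x_i)]_m\Big|^2-\frac{|I|}M\sum_i|c_i|^2\bigg|\le\frac32\sum_i\frac{|c_i|^2}{\delta_i}.
\end{equation}
In particular, $\|\A(\theta)\|\le C$ for the sets $\theta$ in the lemma. Let $\phi,\phi'$ be disjoint. Suppose that each point of $\phi$ is at least $\delta$, and each point of $\phi'$ at least $\delta'$, from all other points of $\phi\cup\phi'$. Rescaling (\ref{eq:MV}) and taking an off-diagonal block gives
\begin{equation}\label{eq:cross}
\|\A^H(\phi)\A(\phi')\|\le\frac{3}{2\sqrt{\delta\delta'}} .
\end{equation}

For the first assertion, split the points into $O(\tau)$ classes with at most one point per group. Color each group red or blue at random. For two classes, the part of their cross Gram matrix that links different groups is four times the mean of the part that links red groups in the first class to blue groups in the second. By (\ref{eq:cross}), it has norm $O(1/\Delta)$. The whole off-block-diagonal part thus has norm $O(\tau/\Delta)=o(1)$.

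Now let $\phi=\bigcup_q\theta_{[q]}$. Apply the first assertion to each factor of
\[
\mb H_\phi=\big(\Ab^H\A(\phi)\big)\big(\A^H(\phi)\A(\phi)\big)^{-1}\big(\A^H(\phi)\Ab\big).
\]
This gives $\mb H_\phi=\operatorname{diag}_q(\mb H_q)+o(1)$. It remains to prove that $\|(\Pj_\theta-\Pj_\phi)\Ab\|\to0$.

Let $\mb x$ be the image of a unit vector under $\Ab$, and write $\Pj_\theta\mb x=\A(\theta)\mb c$, so that $\|\mb c\|\le C$. Choose integers $J\to\infty$ with $J^{J+1}\le\tau$. For $1\le j\le J$, split $\theta$ into three parts according to whether the distance to the nearest center is at most $J^j$, in $(J^j,J^{j+1}]$, or larger. Denote the corresponding matrices and coefficients by $\A_i,\mb c_i$, $i=1,2,3$. The middle parts are disjoint for different $j$, so we can choose $j$ with $\|\mb c_2\|\le CJ^{-1/2}$.

The first part and the true DoAs split into $O(J^j)$ classes with at most one point per group. Applying (\ref{eq:cross}) to each class and the third part gives
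\[
\|\A_3^H[\A_1,\Ab]\|\le C\sqrt{J^j/J^{j+1}}=CJ^{-1/2}.
\]
The normal equations $\A_3^H\A_3\mb c_3=\A_3^H(\mb x-\A_1\mb c_1-\A_2\mb c_2)$ now yield $\|\mb c_3\|\le CJ^{-1/2}$. The first two parts lie in $\phi$. Hence $\Pj_\theta\mb x$ is within $CJ^{-1/2}$ of the range of $\Pj_\phi$, as required.

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

The bound on $\|\Y\|+\|\Y_0\|$ follows from Markov's inequality for the squared Frobenius norms. Round $\theta$ to multiples of $\delta=M^{-J}$, for a large fixed integer $J$. There are at most $(M/\delta)^K$ rounded configurations. By (\ref{eq:proj}), rounding moves the singular values of $\Pj_\theta\Y/\sqrt N$ and $\Pj_\theta\Y_0/\sqrt N$ by at most $M^2\delta$. At a fixed configuration, $\|\Pj_\theta\Y_0\|\le C(\sqrt N+\sqrt h)$ except with probability $e^{-h}$. Taking $h=CK\log M$ proves the first claim.

At a fixed configuration, $\alpha_1,\ldots,\alpha_{\tilde K}$ are the squared singular values of $(\mb U^H\mb R\mb U)^{1/2}\Z$, with $\Z$ as in the definition of $\nu$. Since $\mb R\ge\Id$, they dominate the squared singular values $\sigma_i^2$ of $\Z$. If $\sigma_{\tilde K}\le x$, then some row of $\Z$ (some column, if $K>N$) is within $\sqrt Kx$ of the span of the others. After multiplication by $N$, such a squared distance has the Gamma law with shape $|N-K|+1$. Therefore
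\begin{equation}\label{eq:smallball}
\Prob[\sigma_{\tilde K}\le x]\le K(NKx^2)^{|N-K|+1}.
\end{equation}
With $x=2M^2\delta$, the union bound over rounded configurations is at most $K(M/\delta)^K(M^7\delta^2)^{|N-K|+1}$. The condition $\kappa\notin[2/3,2]$ means that $2|N-K|-K\ge cK$. So this bound is below $e^{-K}$ for large $J$, and $\alpha_{\tilde K}\ge(M^2\delta)^2$ throughout $\Theta_K$.

Finally, $\Psi(\Z)=\big(\sum_{i\le\tilde K}(\sqrt{3\omega}-\sigma_i)_+^2\big)^{1/2}$ is $1$-Lipschitz in Frobenius norm. Its median is zero for large $K$, because $\sigma_{\tilde K}^2\to4\omega$ in probability. Thus $\Prob[\Psi>x]\le2e^{-Nx^2}$, and w.h.p.\ $\Psi^2\le C\log M$ at all rounded configurations. At each of them, only $O(\log M)$ of the $\alpha_i$, $i\le\tilde K$, can be below $5\omega/2$. Undoing the rounding proves the last claim.

\section{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

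Let $\E_k$ denote conditional expectation given $\mb z_1,\ldots,\mb z_k$. Fix $k$, and put
\[
\mb C_k=\sum_{i\ne k}\mb z_i\mb z_i^H,\qquad\mb Q_j=(\mb C_k+a_j\Id)^{-1},\qquad q_j=\mb z_k^H\mb Q_j\mb z_k,\qquad\bar q_j=N^{-1}\tr\mb Q_j .
\]
Define
\[
\mb B_k=\beta_0\Id+\sum_j\frac{\beta_j\mb Q_j}{1+\bar q_j},\qquad\mb G_k=\E_{k-1}\mb B_k .
\]
These matrices have bounded norm. By the matrix determinant lemma,
\[
\tilde F(\Z)=\tr\tilde f(\mb C_k)+\beta_0\|\mb z_k\|^2+\sum_j\beta_j\log(1+q_j).
\]
Expand each logarithm around $\bar q_j$. Then $\tilde F(\Z)$ equals $\mb z_k^H\mb B_k\mb z_k+e_k$ plus a term independent of $\mb z_k$, where
\[
|e_k|\le C\sum_j\min\big(|q_j-\bar q_j|^2,|q_j-\bar q_j|\big).
\]
Given the other rows, Bernstein's inequality shows that $|e_k|>x$ has probability at most $Ce^{-cNx}$. Hence $e^{cN|e_k|}$ has bounded conditional mean, for a smaller $c$. Now
\[
(\E_k-\E_{k-1})\tilde F=\zeta_k+r_k,\qquad r_k=(\E_k-\E_{k-1})e_k,
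\]
and Jensen's inequality gives $\E_{k-1}e^{cN|r_k|}\le C$. Thus $\E\exp(cN\sum_k|r_k|)\le C^K$, and Markov's inequality proves (\ref{eq:rem}).

To identify the size of $\mb B_k$, we use the Sherman--Morrison formula:
\[
\tilde f'(\Z^H\Z)\mb z_k=\Big(\beta_0\Id+\sum_j\frac{\beta_j\mb Q_j}{1+q_j}\Big)\mb z_k .
\]
The right side differs from $\mb B_k\mb z_k$ by $o(1)$ in mean square. Since the rows are exchangeable,
\[
\frac1N\E\|\mb B_k\|_F^2=\E\|\mb B_k\mb z_k\|^2=\frac1K\E\tr\big[\Z^H\Z\,\tilde f'(\Z^H\Z)^2\big]+o(1)\to\tilde v .
\]
The quantity $N^{-1}\|\mb B_k\|_F^2$ is a Lipschitz function of the bounded variables $N^{-1}\tr\mb Q_i$ and $N^{-1}\tr\mb Q_i\mb Q_j$. Each of these is $CN^{-1/2}$-Lipschitz in $\Z$, whose entries have variance $1/N$. By Gaussian concentration, $\|\mb B_k\|_F/\sqrt N$ is within $\epsilon/2$ of $\sqrt{\tilde v}$ except with probability $e^{-c(\epsilon)N^2}$. Apply Markov's inequality to the conditional probability of this exception. After reducing $c(\epsilon)$, we find that, except with probability $e^{-c(\epsilon)N^2}$,
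\[
\big|\E_{k-1}\|\mb B_k\|_F/\sqrt N-\sqrt{\tilde v}\big|\le\epsilon\qquad\text{for all }k .
\]
Jensen's inequality gives the upper bound in (\ref{eq:G}).

For the lower bound, delete the rows after the $k$th from $\mb C_k$. This changes each $\mb Q_j$ by a matrix of bounded norm and rank at most $K-k$, and each $\bar q_j$ by $O((K-k)/N)$. So $\mb B_k$ is within $C\sqrt{K-k}$, in Frobenius norm, of a function of $\mb z_1,\ldots,\mb z_{k-1}$. It follows that $\|\mb B_k-\mb G_k\|_F\le2C\sqrt{K-k}$, which gives the lower bound in (\ref{eq:G}).

\end{document}
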